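# SPLINE APPROXIMATION WITH FREE KNOTS IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the following *data reduction problem*: given a piecewise polynomial with $n$ pieces of degree at most $m$ and $B$-bit rational data, find a closest spline of degree $m$ with at most $k$ knots. The distance is the integral $L_p$ norm, where $m\ge1$ and the rational number $p\in[1,\infty)$ are fixed. For freely placed knots we give a deterministic algorithm which comes within a factor $1+\varepsilon$ of the least error, uses no additional knots, and treats all $k$ together in time $n(B/\varepsilon)^{O(1)}$. It rests on a reduction to a constrained shortest path problem. The same bound is obtained for the linear subinterpolation problem of Dahl and Realfsen. For splines with simple knots selected among the given breakpoints, we obtain a scheme with $n^{O(m)}$ in place of $n$, and we show that for $m\ge2$ approximation within any fixed factor is as hard as $m$-SUM.

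**Keywords:** Free knot splines, data reduction, constrained shortest path, approximation scheme.

## 1. Introduction.

Splines are a standard representation of curves in geometric design and data analysis. The cost of storing and processing a spline is governed by its number of knots. One therefore wants the best approximation of a given function that is possible with $k$ knots. For prescribed knots this is a convex problem, but the placement of the knots is highly nonconvex.

Dahl and Realfsen [8] studied piecewise linear approximations that interpolate the given function at some of its breakpoints. The error then separates over the segments, and the problem becomes a shortest path problem with a bound on the number of arcs. They gave exact algorithms, with emphasis on compression of at most 50%. They contrasted fast local methods with slower but more accurate global ones, and they named splines as a much harder direction for further work. For splines the error does not separate, because the smoothness conditions tie all the pieces together.

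The classical methods for placing or removing knots [6], [10], [12] carry no guarantee relative to the global optimum. Global methods, such as branch and bound [13] or the exact dynamic program of [19] for degree one, have no known polynomial time bound. The closest earlier result is due to Aronov et al. [2], who gave fully polynomial approximation schemes for fitting a polyline with $k$ joints to points. When the pieces need not join continuously, there are approximation schemes with polynomial dependence on $k$, see [9], [18], and there is one for a penalized objective [11]. These schemes measure the error by a sum over data points, while we use the integral norm as in [8, Section 2]. We know of no published approximation scheme for smooth splines of degree two or more.

In this paper we show that the free knot problem, for any fixed degree and any fixed rational $p\in[1,\infty)$, can be solved to relative error $\varepsilon$ in time nearly linear in the number of input pieces. The bound $k$ is kept exactly, and the running time does not depend on it. Thus a global guarantee is available at almost the asymptotic cost of one sweep through the data. The same holds for the problem of [8] at every compression rate. For cubic splines whose knots must be *selected* among the old breakpoints, such an algorithm would solve 3-SUM in nearly linear time. In this sense the freedom to insert new knots makes the problem easier.

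The main idea is to cut a spline in the longest gap among $m+1$ consecutive knots. The polynomial at such a cut can be rounded, since these knots are able to absorb the rounding error locally and stably. This restores the path structure. We then choose the cuts so that the resulting digraph is sparse and follows a binary tree. The rounded cuts play a role similar to that of Arora's portals [3]. Other borrowed tools are credited where they are used.

Section 2 defines the problems and states the results. Section 3 relates splines to paths in an acyclic digraph. Section 4 shows how to construct the digraph and solve the path problem. Section 5 treats the two problems in which only old breakpoints may be used.

Throughout, $m\ge1$ and the rational number $p\in[1,\infty)$ are fixed, and $r=m+1$. The letter $C$ denotes constants that depend only on $m$ and $p$ and may change from line to line; the same dependence is allowed in $O(\cdot)$. The space of polynomials of degree at most $m$ is $\Pi$. The $L_p$ norm on an interval $I$ is $\|\cdot\|_I$, with the index omitted for $I=[0,1]$, and $|I|$ is the length of $I$. We write $x_+=\max(x,0)$ and $a\oplus b=(a^p+b^p)^{1/p}$. The infimum in a minimization problem $Q$ is $v(Q)$. Time is counted in bit operations.

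## 2. The approximation problems and the main results.

A *spline* is a function composed of finitely many polynomials in $\Pi$. Its *jump* at a point $u$ is the polynomial to the right of $u$ minus the polynomial to the left. A spline comes with a list of *knots* in $(0,1)$, each with a multiplicity $\mu\in\{1,\dots,r\}$. The jump at such a knot $u$ is a linear combination of the powers $(x-u)^j$ with $j\ge r-\mu$, and the jump at any other point is zero. Knots are always counted with multiplicity. A spline with simple knots has $m-1$ continuous derivatives.

The input is a function $f$ which agrees with a polynomial in $\Pi$ on each *piece* $(t_i,t_{i+1})$, where $0=t_0<\dots<t_n=1$ and $n\ge2$. The *breakpoints* $t_i$ and the coefficients are rational, with numerators and denominators of at most $B$ bits. For $0<i<n$ let $\mu_i\ge0$ be the least multiplicity that $t_i$ needs as a knot of $f$, and let $\nu=\sum_i\mu_i$. We consider three problems, in each of which $\|f-s\|$ is minimized over splines $s$ with at most $k$ knots.

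- $\mathrm{SAPX}_k$ (*spline approximation*): there is no further restriction.
- $\mathrm{KREM}_k$ (*knot removal*): the knots are simple and lie in $\{t_1,\dots,t_{n-1}\}$.
- $\mathrm{CAPX}_k$ (*curve approximation* [8]): here $m=1$, $f$ is continuous, and $s$ is the linear interpolant of $f$ at $t_0$, $t_n$ and at most $k$ other breakpoints.

An *$\varepsilon$-list* for one of these problems $Q$ is a list of splines of the required kind, each supplied with an upper bound on its error. We require that, for every $k\ge0$, some member with at most $k$ knots has a bound of at most $(1+\varepsilon)v(Q_k)$. Such a list solves the problem approximately for all $k$ at once. Let $0<\varepsilon\le1/2$.

**THEOREM 2.1.** *An $\varepsilon$-list for SAPX with at most $(B/\varepsilon)^C$ members can be computed deterministically in time $n(B/\varepsilon)^C$. Every member other than $f$ itself has simple rational knots.*

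**THEOREM 2.2.** *An $\varepsilon$-list for CAPX can be computed deterministically in time $n(B/\varepsilon)^C$.*

In the problem $m$-SUM one is given $m$ lists of $N$ integers in $[-M,M]$, where $M\ge2$. The question is whether one can pick a number from each list so that the sum is zero.

**THEOREM 2.3.** *(i) An $\varepsilon$-list for KREM can be computed deterministically in time $n^{7r+1}(B/\varepsilon)^C$.*

*(ii) Let $m\ge2$ and let $\rho\ge1$ be an integer. An instance of $m$-SUM can be transformed, in time $NB^C$, into an input with $n\le mN+2$ and $B=O(\log(M\rho))$ such that any estimate of $v(\mathrm{KREM}_m)$ within a factor $\rho$ decides the instance.*

It suffices to prove the algorithmic statements with $1+C\varepsilon$ in place of $1+\varepsilon$. We may assume that $1/\varepsilon$ is a sufficiently large integer and, after increasing $B$, that $\varepsilon\ge2^{-B}$. A number of objects, a bit size or a running time is called *moderate* if it is at most $(B/\varepsilon)^C$. Every piece has length at least $2^{-2B}$, so $\log n=O(B)$. We put $h=2^{-2B-2}$.

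We recall some facts about polynomials. Let $R\in\Pi$, and let $I\subseteq I'$ be intervals whose lengths have bounded ratio. Equivalence of norms gives

$$|I|^{1/p}\max_{I'}|R|\le C\|R\|_I. \tag{2.1}$$

The *blossom* of $R=\sum_jc_j(x-u)^j$ is

$$\hat R(y_1,\dots,y_m)=\sum_jc_j\binom mj^{-1}e_j(y_1-u,\dots,y_m-u),$$

where $e_j$ is the $j$th elementary symmetric function. It does not depend on the choice of $u$, see [16]. By scaling,

$$|\hat R(\mathbf y)|\le C\max_I|R|\qquad\text{for }\mathbf y\in I^m. \tag{2.2}$$

If $R$ is the jump at a knot $u$ of multiplicity $\mu\le m$, the definition shows that

$$\hat R(\mathbf y)=0\qquad\text{whenever $u$ occurs at least $\mu$ times in }\mathbf y. \tag{2.3}$$

## 3. Splines and constrained paths.

We first show that a spline which lacks knots near a breakpoint cannot be extremely close to $f$. This will turn additive errors into relative ones.

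**LEMMA 3.1.** *There is a number $E_0=2^{-O(B)}\le1$ with the following property. If, for some $i$, a spline $s$ has fewer than $\mu_i$ knots within distance $h$ of $t_i$, then $\|f-s\|\ge E_0$. In particular, $v(\mathrm{SAPX}_k)\ge E_0$ for $k<\nu$.*

*Proof.* Write $t=t_i$ and $\mu=\mu_i$. The jump of $f$ at $t$ is $F=\sum_{j\ge r-\mu}c_j(x-t)^j$, where $|c_j|\le2^{O(B)}$ and $|c_{r-\mu}|\ge2^{-O(B)}$. Let $\theta=2^{-CB}$ with $C$ large. At most $m$ knots of $s$ lie within distance $h$ of $t$. Hence there is a $\rho\in\{h,h\theta,\dots,h\theta^m\}$ such that no knot has its distance from $t$ in $(\theta\rho,\rho]$.

Form $\mathbf y\in\mathbb R^m$ as follows. List the knots within distance $\theta\rho$ of $t$, add copies of $t$ until there are $\mu-1$ entries, and add $r-\mu$ copies of $t+\rho$. One term of $\hat F(\mathbf y)$ is $c_{r-\mu}\rho^{r-\mu}/\binom m{r-\mu}$, and every other term has absolute value at most $2^{O(B)}\theta\rho^{r-\mu}$. Thus $|\hat F(\mathbf y)|\ge2^{-O(B)}$.

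Let $R^+$ and $R^-$ be the polynomials representing $f-s$ on $(t+\theta\rho,t+\rho)$ and $(t-\rho,t-\theta\rho)$. Then $R^+-R^-$ is $F$ minus the jumps of $s$ at the listed knots. By (2.1)–(2.3),

$$|\hat F(\mathbf y)|=|\hat R^+(\mathbf y)-\hat R^-(\mathbf y)|\le C\rho^{-1/p}\|f-s\|.$$

Since $\rho\ge2^{-O(B)}$, the first claim follows. The second holds because the neighborhoods of the breakpoints are disjoint. □

The next lemma is a consequence of standard B-spline theory. The important point is that its constant does not depend on the spacing of the knots.

**LEMMA 3.2.** *Let $u_1<\dots<u_r$ and $R\in\Pi$. There is a unique function $g_R=\sum_l\alpha_l(x-u_l)_+^m$ which equals $R$ for $x\ge u_r$. It satisfies*

$$\max_{[u_1,u_r]}|g_R|\le C\max_{[u_1,u_r]}|R|.$$

*Proof.* Existence and uniqueness hold because the polynomials $(x-u_l)^m$ form a basis of $\Pi$. Choose $u_{r+1}<\dots<u_{2r}$ in $(u_r,2u_r-u_1]$, and let $N_l$ be the normalized B-spline with knots $u_l,\dots,u_{l+r}$. By the blossom formula for B-spline coefficients [16], the function

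$$\sum_{l=1}^r\hat R(u_{l+1},\dots,u_{l+m})N_l$$

equals $R$ on $[u_r,u_{r+1}]$. It vanishes to the left of $u_1$, so it equals $g_R$ for $x\le u_{r+1}$. The $N_l$ are nonnegative with sum at most one, and the bound follows from (2.1) and (2.2). □

We can now bring a nearly optimal spline into a convenient form.

**LEMMA 3.3.** *There is a number $\delta=2^{-O(B)}\le h$ such that, for each $k<\nu$, some spline $s$ with at most $k$ knots, all simple, satisfies $\|f-s\|\le(1+C\varepsilon)v(\mathrm{SAPX}_k)$ and has the following properties.*

*(i) Each interval $[t_i,t_{i+1}]$ contains at most $4r$ knots.*

*(ii) If the interval spanned by $r$ consecutive knots contains a breakpoint, then its length is at least $\delta$.*

*Proof.* Start with a feasible spline of error at most $(1+\varepsilon)v(\mathrm{SAPX}_k)$. On each open piece containing more than $2r$ knots, replace $s$ by $f$ and make the inner endpoints knots of multiplicity $r$. Neither the error nor the number of knots increases.

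Put $h'=h\varepsilon^{4r+1}$. Suppose that at least $r$ knots lie within distance $h'$ of an inner breakpoint $t$. At most $4r$ knots other than $t$ lie within distance $h$. So for some $\rho=h\varepsilon^j$ with $0\le j\le4r$, no knot has its distance from $t$ in $(\varepsilon\rho,\rho]$. Replace the knots within distance $\varepsilon\rho$ by a knot of multiplicity $r$ at $t$, and extend the two adjacent polynomials to $t$. The number of knots does not increase. On $(t,t+\rho)$ the new error is a polynomial $R$, and (2.1) gives

$$\|R\|^p_{[t,t+\varepsilon\rho]}\le C\varepsilon\|R\|^p_{[t+\varepsilon\rho,t+\rho]}.$$

The same holds on the left. The neighborhoods are disjoint, so doing this at all such $t$ multiplies the error by at most $1+C\varepsilon$.

At each of these points $t$, the adjacent polynomials agree with $s$ on intervals of length $h'\ge2^{-O(B)}$. As $\|s\|\le C\|f\|$, they are bounded by $2^{O(B)}$ on $[0,1]$. Use Lemma 3.2 to pass from one to the other with the simple knots $t,t+\delta,\dots,t+m\delta$. In total this changes $s$ by at most $2^{O(B)}(n\delta)^{1/p}$ in norm. We choose $\delta=2^{-O(B)}$ so that this is at most $\varepsilon E_0$ and $m\delta<h'/4$.

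Finally, any remaining multiple knot can be split into simple knots arbitrarily close to it, with an arbitrarily small change in norm. Indeed, $(x-u)_+^{m-j}$ is a constant multiple of an $L_p$ limit of divided differences of order $j$ of $(x-\cdot)_+^m$.

Each open piece contributed at most $2r$ knots and each breakpoint at most $r$, which gives (i). Within distance $h'/2$ of an inner breakpoint $t$ there are either fewer than $r$ knots or exactly the knots $t,\dots,t+m\delta$. This gives (ii). □

**The digraph.** Put $\gamma=\varepsilon E_0/n$, and fix an integer $U=2^{O(B)}$ with $U\ge10(1+\sup|f|)$. Let $T$ be a balanced binary search tree on $1,\dots,n-1$. Two indices in $\{0,\dots,n\}$ are *related* if one is an ancestor of the other in $T$, or if one of them is $0$ or $n$. There are $O(nB)$ related pairs. The lowest common ancestor of two unrelated indices lies strictly between them.

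A *zone* is a closed dyadic interval $A\subset(0,1)$ with $|A|\ge\delta/(4m)$. Let $A^*$ be the open interval of points at distance less than $4m|A|$ from $A$. In Section 4 we compute, for any given zone, a moderate set $\mathcal N(A)\subset\Pi$ with the following property. For each $Q\in\Pi$ with $\|f-Q\|_A\le U$ there is a $P\in\mathcal N(A)$ such that

$$\|Q-P\|_A\le\varepsilon^2(\|f-Q\|_A+\gamma). \tag{3.1}$$

The digraph $D$ has node classes $V_0,\dots,V_n$. For $0<i<n$ the class $V_i$ consists of the tuples $(i,A,a,P)$, where $A$ is a zone with $t_i\in A^*$, $1\le a\le m$, and $P\in\mathcal N(A)$. Such a node stands for $r$ consecutive knots in $A^*$, of which $a$ lie to the left of $A$ and $r-a$ to the right, and for a spline which is close to $P$ on $A$. The midpoint of $A$ is the *cut point* of the node. There are $O(B)$ choices of $A$ for each $i$, so $V_i$ has moderate size.

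The class $V_0$ consists of the source, with $A=\{0\}$ and $a=r$. The class $V_n$ consists of the sink, with $A=\{1\}$ and $a=0$. These two nodes have no polynomial.

Consider nodes $(i,A,a,P)$ and $(i',A',a',P')$, where $i<i'$ are related and $\max A<\min A'$. For each integer $q$ with $r-a+a'\le q\le7r$ we join them by an arc of *count* $q$. A *link* for this arc is a spline $g$ with $q$ simple knots strictly between $A$ and $A'$, of which the first $r-a$ lie in $A^*$ and the last $a'$ lie in $A'^*$. If $x$ and $x'$ are the two cut points, its cost is

$$\operatorname{cost}(g)=\|f-g\|_{[x,x']}\oplus\varepsilon^{-1}\|g-P\|_A\oplus\varepsilon^{-1}\|g-P'\|_{A'}. \tag{3.2}$$

A term referring to the source or the sink is omitted. By a *path* we mean a directed path from the source to the sink. Its count is the sum of the counts of its arcs.

The next two propositions give the correspondence between splines and paths.

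**PROPOSITION 3.4.** *Let $g_1,\dots,g_b$ be links for the successive arcs of a path. There is a spline $s$ with simple knots, namely those of the links, such that*

$$\|f-s\|\le(1+C\varepsilon)\bigoplus_j\operatorname{cost}(g_j).$$

*Proof.* Let $s_0$ agree with $g_j$ between the cut points of the $j$th arc. Consider the node $(i,A_j,a,P)$ between arcs $j$ and $j+1$, with cut point $x_j$. The jump $R_j$ of $s_0$ at $x_j$ satisfies

$$\|R_j\|_{A_j}\le\|g_j-P\|_{A_j}+\|g_{j+1}-P\|_{A_j}\le\varepsilon\bigl(\operatorname{cost}(g_j)+\operatorname{cost}(g_{j+1})\bigr).$$

The last $a$ knots of $g_j$ and the first $r-a$ knots of $g_{j+1}$ span an interval $H_j$ with $A_j\subset H_j\subset A_j^*$. Apply Lemma 3.2 to these $r$ knots, and put

$$\varphi_j=g_{R_j}-R_j\mathbf 1_{[x_j,\infty)}.$$

This function vanishes outside $H_j$, and its jump at $x_j$ is $-R_j$. By Lemma 3.2 and (2.1), $\|\varphi_j\|\le C\|R_j\|_{A_j}$.

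Thus $s=s_0+\sum_j\varphi_j$ has only the stated knots. The intervals $H_j$ are disjoint, because $q\ge r-a+a'$ on every arc. Therefore

$$\|f-s\|\le\|f-s_0\|+\bigoplus_j\|\varphi_j\|\le(1+C\varepsilon)\bigoplus_j\operatorname{cost}(g_j).\qquad\square$$

**PROPOSITION 3.5.** *Let $s$ be a spline with $K$ simple knots which has properties (i) and (ii) of Lemma 3.3 and satisfies $\|f-s\|\le U$. There is a path of count $K$, with links $g_j$ whose knots are those of $s$, such that*

$$\bigoplus_j\operatorname{cost}(g_j)\le(1+2\varepsilon)\|f-s\|+2\varepsilon n\gamma.$$

*Proof.* Let $u_1<\dots<u_K$ be the knots, and let $\ell(i)$ be the number of knots that are at most $t_i$. If $1\le\ell(i)\le K-m$, we call $\{u_{\ell(i)},\dots,u_{\ell(i)+m}\}$ the *window* of $i$. The interval spanned by this window contains $t_i$.

Scan the indices that have a window in order of increasing depth in $T$. Select an index if its window is disjoint from all windows selected before. Finally, select $0$ and $n$. Let $i<i'$ be consecutive selected indices.

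We claim that $i$ and $i'$ are related. Otherwise their lowest common ancestor $j$ lies between them and was scanned before both. (It has a window, since $\ell$ is nondecreasing.) As $j$ was rejected, its window meets that of an index $j'$ selected earlier, and $j'<i$ or $j'>i'$. In the first case

$$\ell(j')\le\ell(i)\le\ell(j)\le\ell(j')+m,$$

so the windows of $j'$ and $i$ meet, a contradiction. The second case is symmetric.

Next, each $j$ with $i\le j\le i'$ satisfies $\ell(j)\le\ell(i)+m$ or $\ell(j)\ge\ell(i')-m$. If $j$ has a window, this holds because that window meets a selected one. If it has none, then $\ell(j)=0$ or $\ell(j)>K-m$. By (i), $\ell$ increases by at most $4r$ in each step. Hence

$$\ell(i')-\ell(i)\le4r+2m. \tag{3.3}$$

For each selected inner index $i$, take a longest gap between consecutive knots of its window. The open gap contains a closed dyadic interval $A$ of at least a quarter of its length. The window then spans a length of at most $4m|A|$. So the window and $t_i$ lie in $A^*$, and $A$ is a zone by (ii). Let $a$ be the number of window knots to the left of $A$. Choose $P$ according to (3.1) for the polynomial $Q$ representing $s$ on $A$. This defines a node in $V_i$.

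Between consecutive cut points, take the restriction of $s$, continued by its first and last polynomial. By (3.3) it has at most $4r+3m\le7r$ knots. It has at least $r-a+a'$ knots because the windows are disjoint. It is therefore a link for an arc of $D$.

The first terms of (3.2) combine to $\|f-s\|$. The zones are disjoint, there are fewer than $n$ of them, and each occurs in two links. By (3.1), the other terms combine to at most $2\varepsilon(\|f-s\|+n\gamma)$. □

## 4. An algorithm for SAPX.

The digraph has $n(B/\varepsilon)^C$ arcs. We must find a nearly cheapest link for each of them in moderate time, although a link may extend over almost all pieces of $f$. For this purpose we first summarize $f$ on a family of intervals.

**Sketches of norms.** The following lemma uses the determinant argument known from barycentric spanners [4].

**LEMMA 4.1.** *Let $N$ be a norm on $\mathbb R^d$, $d\le r+1$, with $2^{-O(B)}|\mathbf z|_\infty\le N(\mathbf z)\le2^{O(B)}|\mathbf z|_\infty$. In moderate time, with a moderate number of evaluations of $N$ to relative error $\varepsilon$, one can compute*

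*(i) a basis $\mathbf b_1,\dots,\mathbf b_d$ such that $|\mathbf c|_\infty/8\le N(\sum_lc_l\mathbf b_l)\le d|\mathbf c|_\infty$ for all $\mathbf c$;*

*(ii) a function $\psi$, called a sketch, with $|\psi-N|\le C\varepsilon N$, which is linear on each face of an arrangement of a moderate number of hyperplanes.*

*Proof.* Start with the unit vectors, scaled by $2^{-O(B)}$ so that $N(\mathbf b_l)\le1$. Take a grid of mesh $1/(8d)$ on the surface $|\mathbf c|_\infty=1$. At each grid point compute an upper estimate of $N(\sum_lc_l\mathbf b_l)$ within a factor two. If some estimate is at most $1/2$, replace a basis vector whose coefficient is $\pm1$ by $2\sum_lc_l\mathbf b_l$, and repeat.

The basis vectors remain in the unit ball of $N$, while the absolute value of their determinant doubles. So the process stops after $O(B)$ rounds. Then the norm exceeds $1/4$ on the grid, and hence $1/8$ on the whole surface. This proves (i).

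Now tabulate the norm on a grid of mesh $\varepsilon$ on the same surface. Define $\psi(\sum_lc_l\mathbf b_l)$ as $|\mathbf c|_\infty$ times the table entry obtained by rounding the coordinates of $\mathbf c/|\mathbf c|_\infty$ down. The error bound follows from (i). The hyperplanes are $c_l=j\varepsilon c_{l'}$ for $l\ne l'$ and integers $|j|\le1/\varepsilon$. □

The *tree intervals* are $[0,1]$ and the intervals obtained by splitting it recursively at the breakpoints, as prescribed by $T$. Every interval between two breakpoints is a union of $O(B)$ tree intervals with disjoint interiors. Put $\sigma=\varepsilon^2\gamma/n$. For each tree interval $J$ we compute a sketch $\psi_J$ of the norm

$$N_J(\lambda,Q)=\|\lambda f-Q\|_J+\sigma|\lambda|\qquad\text{on }\mathbb R\times\Pi.$$

We also compute a sketch $\psi$ of the $L_p$ norm on $\Pi$ over $[0,1]$.

These norms satisfy the hypothesis of Lemma 4.1. They can be evaluated with a Riemann sum of $O(1/\varepsilon)$ terms on each piece, because for $R\in\Pi$ the function $|R|^p$ has Lipschitz constant at most $C\|R\|^p$ on $[0,1]$. The nonnegative terms are added with $O(B)$ significant bits. Every piece lies in $O(B)$ tree intervals, so the total time is $n(B/\varepsilon)^C$.

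Minimizing $|\mathbf c|_\infty$ in Lemma 4.1(i) subject to $\lambda=1$ is a linear program of bounded size. It gives a polynomial $P_J$ and a number $\eta_J$ with

$$\|f-P_J\|_J\le\eta_J\le C\Bigl(\min_{Q\in\Pi}\|f-Q\|_J+\sigma\Bigr). \tag{4.1}$$

**Finding links.** A *local problem* is specified by an interval $I\subseteq[0,1]$, open intervals $G_1,\dots,G_q$ with $q\le7r$, and at most two pairs $(A,P)$. In each pair, $P\in\Pi$ and $A$ is an interval that meets no $G_l$. All data have moderate bit size. The feasible solutions are the functions

$$g=Q+\sum_{l=1}^q\alpha_l(x-u_l)_+^m,\qquad Q\in\Pi,\quad u_1<\dots<u_q,\quad u_l\in G_l. \tag{4.2}$$

The cost is the $\oplus$-sum of $\|f-g\|_I$ and the terms $\varepsilon^{-1}\|g-P\|_A$. Finding a cheapest link is a local problem.

We shall divide $I$ into few cells on which $f$ is nearly polynomial, and use the fact that only $q$ cells can contain a knot. This idea comes from coresets for segmentation [17].

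**LEMMA 4.2.** *Let $W$ be $\gamma$ plus the infimum of the cost in a local problem. After the preprocessing above, an algorithm with moderate running time returns either nothing, or a rational feasible solution $g$ and a number $w$ with $\max(\operatorname{cost}(g),\gamma)\le w\le2^{O(B)}$. If $W\le U$, it returns a solution with $w\le(1+C\varepsilon)W$.*

*Proof.* We try each power of two $\eta$ in $(\varepsilon\gamma/2,U]$ and keep the smallest $w$ found. Note that $n\sigma\le2\varepsilon\eta$.

Divide $I$ into $O(B)$ tree intervals and at most two parts of pieces. Call a cell *compound* if it contains more than one piece. As long as some compound cell $J$ has $\eta_J>\eta$, replace it by its two children. Abandon this value of $\eta$ if the number of cells exceeds $CB\varepsilon^{-p}$, with $C$ large. For a cell $J$ which is not compound, let $P_J$ be the polynomial representing $f$ there.

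Suppose that $W\le U$, and let $g^*$ be feasible with $\operatorname{cost}(g^*)<W$. We show that the value $\eta\in(\varepsilon W/2,\varepsilon W]$ is not abandoned. If a split cell $J$ has no knot of $g^*$ in its interior, then (4.1) gives

$$\|f-g^*\|_J\ge\eta/C-\sigma\ge\varepsilon W/C.$$

So at most $q+C\varepsilon^{-p}$ cells are split at each of the $O(B)$ depths, as required.

For any $\eta$ that is not abandoned, we define an estimate of $\operatorname{cost}(g)$ from the following terms.

(a) A compound cell $J$ with no knot in its interior contributes $\psi_J(1,g|_J)$.

(b) Any other cell $J$ is divided by the knots into intervals $[y,z]$. Each of them contributes $(z-y)^{1/p}\psi(R)$, where $R(x)=(P_J-g)(y+(z-y)x)$.

(c) Each term $\varepsilon^{-1}\|g-P\|_A$ is estimated by means of $\psi$ as in (b).

Round each term up to a number $\sigma(1+\varepsilon)^j$ with $j\ge0$, or to infinity if it exceeds $10U$. Let $\operatorname{est}(g)$ be the $\oplus$-sum of the rounded terms. It is finite whenever $\operatorname{cost}(g)\le U$. In (b) we have replaced $f$ by $P_J$ on at most $q$ compound cells, which changes the cost by at most $q\eta$. The sketches and the rounding cause a relative error $C\varepsilon$ and an additive error $C\sigma$ in each of $O(n)$ terms. Consequently, a finite estimate satisfies

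$$|\operatorname{est}(g)-\operatorname{cost}(g)|\le C(\varepsilon\operatorname{cost}(g)+\eta). \tag{4.3}$$

Now regard the $2q+r$ parameters in (4.2) as variables. Feasibility and the value of $\operatorname{est}(g)$ are determined by the signs of a moderate number of polynomials of bounded degree. To see this, first compare the knots with each other and with the endpoints of all the intervals involved. Each possible term is then given by a cell or an interval $A$, one of the $q+1$ polynomials of $g$, and a choice of $y$ and $z$ as knots or endpoints. The argument of its sketch is polynomial in the variables, and the hyperplanes of Lemma 4.1 determine which linear form $L$ applies. Finally, if $p=p_1/p_2$, the comparison of $(z-y)^{1/p}L(R)$ with a threshold $\tau$ is decided by the sign of

$$(z-y)^{p_2}L(R)^{p_1}-\tau^{p_1}.$$

The terms in (a) and (c) are treated in the same way. We discard polynomials that vanish identically.

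When the degree and the number of variables are bounded, cylindrical algebraic decomposition finds, in polynomial time, a rational point in every connected component of the set where none of the given polynomials vanishes [5, Chapter 11]. We compute these points. For each feasible one with a finite estimate, (4.3) gives an upper bound $(1+C\varepsilon)\operatorname{est}(g)+C\eta$ on its cost. We round this bound up to a rational number, raise it to $\gamma$ if necessary, and call it $w$.

The feasible set is open and the cost is continuous. Hence $g^*$ may be chosen so that none of the polynomials vanishes at it. Some computed point is then feasible and has the same estimate as $g^*$. For $\eta\in(\varepsilon W/2,\varepsilon W]$, inequality (4.3) shows that this point has $w\le(1+C\varepsilon)W$. □

The lemma also supplies the sets $\mathcal N(A)$. Apply it with $I=A$, $q=0$ and no pairs. We obtain a polynomial $P_A$ such that, for every $Q\in\Pi$,

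$$\|Q-P_A\|_A\le\|f-Q\|_A+\|f-P_A\|_A\le3(\|f-Q\|_A+\gamma).$$

Describe polynomials by their coefficients after rescaling $A$ to $[0,1]$. For each power of two $\Lambda$ between $2^{-CB}$ and $2^{CB}$, include in $\mathcal N(A)$ a grid of mesh $\varepsilon^2\Lambda/C$ in the cube of radius $\Lambda$ around $P_A$. This set has moderate size. Property (3.1) follows from (2.1) by taking $\Lambda$ of the order of $|A|^{-1/p}(\|f-Q\|_A+\gamma)$.

**The constrained shortest path problem.** Dynamic programming over the count, as in [8], would cost a factor $k$. We avoid this by eliminating nodes along $T$ and rounding the weights geometrically, as is usual for approximate Pareto sets [14].

**LEMMA 4.3.** *Consider a digraph with node classes $V_0,\dots,V_n$ of moderate size, where $V_0$ and $V_n$ consist of the source and the sink. Assume that each arc goes from some $V_i$ to some $V_{i'}$ with $i<i'$ related, and that the number of parallel arcs is bounded. Let each arc have a count in $\{0,\dots,7r\}$ and a weight of moderate bit size between $2^{-O(B)}$ and $2^{O(B)}$. In time $n(B/\varepsilon)^C$ one can compute a moderate list of paths with the following property. For every path, some listed path has no greater count and at most $1+\varepsilon$ times its total weight.*

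*Proof.* Put $\varepsilon'=\varepsilon/(CB)$, and round all weights up to powers of $1+\varepsilon'$. Among parallel arcs of equal weight we always keep only one of least count. Since only a moderate number of weights can occur, there is at all times a moderate number of arcs between any two nodes.

Eliminate the inner classes in order of decreasing depth in $T$. To eliminate $V_j$, replace each pair of arcs $(u,z),(z,u')$ with $z\in V_j$ by an arc $(u,u')$. Add the counts, add the weights and round up, and store pointers to the two arcs. At this moment the neighbors of $V_j$ lie in $V_0$, $V_n$ and the classes of the ancestors of $j$. These $O(B)$ indices are pairwise related. So new arcs again join related classes, and the step takes moderate time.

An arc created at $j$ can be combined again only at a proper ancestor of $j$. Each original weight is therefore rounded $O(B)$ times, and the total loss is at most a factor $1+\varepsilon$. In the end only arcs from the source to the sink remain. The pointers unfold each of them into a path with at most $n$ arcs. □

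*Proof of Theorem 2.1.* Compute the sketches, the sets $\mathcal N(A)$ that occur in nodes, and the digraph $D$. Apply Lemma 4.2 to each arc. Delete the arc if nothing is returned. Otherwise store the link and give the arc a rational weight between $w^p$ and $(1+\varepsilon)w^p$. Apply Lemma 4.3, and convert each listed path into a spline by Proposition 3.4. The conversion solves one linear system of order $r$ at each node. A path of weight $c$ gives a spline with the error bound $(1+C\varepsilon)c^{1/p}$. Finally, add $f$ to the list, with $\nu$ knots and bound zero. The total time is $n(B/\varepsilon)^C$.

For $k\ge\nu$ the member $f$ is optimal. Let $k<\nu$ and $v=v(\mathrm{SAPX}_k)$, so that $E_0\le v\le\|f\|$. Lemma 3.3 and Proposition 3.5 give a path of count at most $k$, with links satisfying $\bigoplus_j\operatorname{cost}(g_j)\le(1+C\varepsilon)v$. On each of its at most $n$ arcs we have $W\le U$. So the numbers returned by Lemma 4.2 satisfy

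$$\bigoplus_jw_j\le(1+C\varepsilon)\Bigl(\bigoplus_j\operatorname{cost}(g_j)+n\gamma\Bigr)\le(1+C\varepsilon)v.$$

By Lemma 4.3, the list contains a spline with at most $k$ knots and an error bound of at most $(1+C\varepsilon)v$. □

## 5. Selecting among the given breakpoints.

The digraph used for CAPX in [8] has an arc for each of the $\binom{n+1}2$ chords of $f$. We replace it by a sparse digraph in which many chords share an intermediate node.

*Proof of Theorem 2.2.* Here $m=1$. Each class $V_j$ contains a *plain* node $j$. For $0<j<n$ it also contains a *hub* $(j,A,P)$ for every zone $A$ with $t_j\in A^*$ and every $P\in\mathcal N(A)$.

Related plain nodes $i<i'$ are joined by an arc of count one, whose cost is the error of the chord on $[t_i,t_{i'}]$. Let $i\ne j$ be related to $j$, with $t_i\in A^*$. If $i<j$, there is an arc of count one from $i$ to the hub $(j,A,P)$. If $i>j$, there is an arc of count zero from the hub to $i$. In both cases the cost is

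$$\|f-P\|_I\oplus\varepsilon^{-1}|A|^{1/p}|f(t_i)-P(t_i)|,$$

where $I$ is the interval between $t_i$ and $t_j$. From $O(B)$ sketches we obtain for each arc a number $w$ with $\max(\operatorname{cost},\gamma)\le w\le(1+C\varepsilon)(\operatorname{cost}+\gamma)$. We define the weights as before.

The plain nodes of a path determine an interpolant whose number of segments is the count of the path. Suppose that the path goes from $i$ to $i'$ through a hub $(j,A,P)$, and let $L$ be the chord. The affine function $L-P$ is largest in absolute value at an endpoint of $[t_i,t_{i'}]$, and $t_{i'}-t_i\le9|A|$. So the error of $L$ is at most $1+C\varepsilon$ times the $\oplus$-sum of the two arc costs.

Conversely, consider a chord $L$ between unrelated indices $i<i'$, and let $j$ be their lowest common ancestor. Choose a zone $A\subset(t_i,t_{i'})$ of at least a quarter of the length of this interval. Then $[t_i,t_{i'}]\subset A^*$. Choose $P$ according to (3.1) with $Q=L$. By (2.1),

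$$|A|^{1/p}\sup_{A^*}|L-P|\le C\varepsilon^2(\|f-L\|_A+\gamma).$$

Hence the two arcs through $(j,A,P)$ have combined cost at most $(1+C\varepsilon)\|f-L\|_{[t_i,t_{i'}]}+\gamma$.

Thus paths of count at most $k+1$ and solutions of $\mathrm{CAPX}_k$ correspond up to a factor $1+C\varepsilon$ and an additive error $Cn\gamma=C\varepsilon E_0$. For $k<\nu$ the optimal value is at least $E_0$ by Lemma 3.1, and for $k\ge\nu$ the function $f$ is feasible. Lemma 4.3 completes the proof. □

For knot removal the reduction to paths still works. The difficulty now lies in finding a single link.

*Proof of Theorem 2.3.* (i) Include $f$ in the list if all $\mu_i\le1$. If $f$ is not feasible in $\mathrm{KREM}_k$, then $k<\nu$ or some $\mu_i\ge2$. In both cases Lemma 3.1 gives $v(\mathrm{KREM}_k)\ge E_0$. Every feasible spline already has properties (i) and (ii) of Lemma 3.3, and Propositions 3.4 and 3.5 preserve the knots.

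It therefore suffices to restrict the knots of the links to the breakpoints. For each arc we try the at most $n^{7r}$ choices of knots, and apply the proof of Lemma 4.2 with the knots held fixed. The rest of the proof of Theorem 2.1 is unchanged.

(ii) We first merge the lists into one set $S$. Put $H=m(M+1)+1$, let $o_l=(m+1)^lH$ for $1\le l<m$, and let $o_m=-1-\sum_{l<m}o_l$. For each number $a$ in list $l$, put $m(a+o_l)+1$ into $S$. Different lists give different elements. The sum of $m$ elements of $S$, of which $c_l$ come from list $l$, is $m$ times

$$\sum_{l<m}(c_l-c_m)o_l+\Bigl(1-c_m+\sum a\Bigr).$$

The first part is a multiple of $H$, and the second is less than $H$ in absolute value. So the sum is zero only if both parts are zero. As $|c_l-c_m|\le m$, this happens exactly when all $c_l=1$ and $\sum a=0$. Moreover, no $m-1$ elements of $S$ have sum zero, since all elements are congruent to $1$ modulo $m$. Thus the instance is solvable if and only if $S\cup\{0\}$ has $m$ distinct elements with sum zero.

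Let $Y=\max_{y\in S}|y|$, and let $L\ge2Y$ be an integer. Take $f(x)=x_+$ on $[-L,L]$, with inner breakpoints $S\cup\{0\}$. As in [8], a breakpoint need not be an actual corner of $f$. For the moment, norms are taken over $[-L,L]$.

Suppose that $y_1,\dots,y_m$ are distinct breakpoints with sum zero. Let $s(x)$ be $(-1)^{m-1}/m$ times the divided difference of $(x-\cdot)_+^m$ at these points. This spline is feasible. By the Hermite–Genocchi formula, $s(x)$ is the mean of $(x-\xi)_+$, where $\xi=\sum_l\lambda_ly_l$ and $\boldsymbol\lambda$ is uniform on the standard simplex. Here $|\xi|\le Y$ and $\xi$ has mean zero. Hence $s=f$ outside $[-Y,Y]$ and $|s-f|\le Y$ inside, so $\|f-s\|\le2Y^2$.

Suppose that there are no such breakpoints, and let $s$ be feasible. Complete its knots to $m$ distinct inner breakpoints $\mathbf y=(y_1,\dots,y_m)$. Let $R^+$ and $R^-$ represent $f-s$ on $[L/2,L]$ and $[-L,-L/2]$. Then $R^+-R^-$ is $x$ minus the jumps of $s$. By (2.1)–(2.3),

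$$\frac1m\le\frac{|y_1+\dots+y_m|}m=|\hat R^+(\mathbf y)-\hat R^-(\mathbf y)|\le CL^{-1/p}\|f-s\|.$$

For $L$ of the order of $(C\rho^2Y^2)^p$, the bounds in the two cases differ by more than a factor $\rho^2$. Rescaling to $[0,1]$ multiplies all errors by the same number and gives $B=O(\log(M\rho))$. □

In particular, the time bound of Theorem 2.1 for cubic knot removal would give a nearly linear algorithm for 3-SUM on integers of polynomial size. That problem has only recently been solved in truly subquadratic time [1]. Furthermore, $m$-SUM on numbers of $O(m\log N)$ bits has no $N^{o(m)}$ algorithm unless the exponential time hypothesis fails [15]. Under that hypothesis, the exponent of $n$ in Theorem 2.3(i) cannot be reduced to $o(m)$.

## 6. Conclusions.

The shortest path approach to data reduction extends to smooth splines, with an arbitrarily small relative loss in the error and no loss in the number of knots. For fixed degree and fixed rational $p\in[1,\infty)$, it gives nearly linear approximation schemes for free knots and for linear subinterpolation. Restricting the knots of a smooth spline to the given breakpoints introduces an arithmetic obstacle which is absent for free knots.

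These are complexity results. The exponent of $B/\varepsilon$ is large, and the algorithms have not been implemented. A practical version would need a faster solver for the local problems; Proposition 3.4 remains valid however the links are found. The proofs do not cover the maximum norm, for which the count of cells in Lemma 4.2 fails, or sums over arbitrary data points, for which (2.1) fails. Functions of two variables, the other extension proposed in [8], are also left for further work.
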